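# Verifying Identification in Mediation and Dynamic Treatment Models with Optimizing Agents

Claude

*Autonomous unpublished manuscript*

**Abstract.** Instrument-based tests of sequential ignorability rely on causal faithfulness, which does not limit the bias when the testable implications hold only approximately. We replace faithfulness by a condition that optimizing behavior implies. Binary treatments are chosen over finitely many periods on the basis of arbitrary private information, valid instruments, and independent taste shocks with unknown strictly log-concave densities. If each instrument gives the propensity score at least three values, the testable implications are equivalent to sequential ignorability. Two values do not suffice. Under uniform regularity bounds, the bias of the g-formula for every treatment regime is at most a constant times the violation of the implications. For natural effects without post-treatment covariates, the bound is a square root, and this exponent is sharp. We obtain uniformly valid confidence intervals for discrete data and, in a logit specification, for high-dimensional baseline covariates. When the implications hold, their lengths are of order $n^{-1/2}$ for dynamic effects and of the optimal order $n^{-1/4}$ for natural effects. For one logit choice among $K$ alternatives, the test verifies ignorability on a set of instrument designs of positive measure exactly when the instrument has at least $(K-2)2^{K-1}+3$ values.

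*JEL Classification:* C12, C21, C26, C35

## 1 Introduction

Most evaluations of treatment sequences, mediation analyses, and attrition corrections assume sequential ignorability: given the observed history, each treatment is unrelated to the potential outcomes (Robins, 1986; Imai, Keele and Yamamoto, 2010). The usual objection is that those who choose the treatments know more than the researcher. A jobseeker may learn in a first program how much a second one would help her, and enroll accordingly.

Huber, Kloiber and Lafférs (2024), henceforth HKL, extend Huber and Kueck (2022) to confront this objection with data. They check whether each instrument is independent of later variables, given the treatment it shifts and the controls. Under causal faithfulness, such implications establish both ignorability and instrument validity. But faithfulness concerns exact independence, which no sample can confirm. It allows an arbitrarily small violation to coexist with a large bias, and so does not deliver uniformly consistent inference (Robins, Scheines, Spirtes and Wasserman, 2003). Strong faithfulness (Zhang and Spirtes, 2003) removes the problem by assumption. This leaves open what a passed test says about the effect estimate reported next to it.

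This study answers the question when confounding arises from self-selection. We consider binary treatments, valid instruments, and independent strictly log-concave taste shocks. We require that expected gains rise with the private inclination to take a treatment, which holds automatically for forward-looking subjects with any private information. There are four results.

1. With three propensity score values per period, the testable implications are equivalent to sequential ignorability. No faithfulness or genericity condition is needed.
2. Under uniform bounds on the primitives and on instrument strength, a violation of size $\Delta$ permits a bias of order at most $\Delta$ for every treatment regime. For natural effects without post-treatment covariates, the sharp order is $\sqrt\Delta$.
3. Under these bounds, uniformly valid confidence intervals shrink at the rates $n^{-1/2}$ and $n^{-1/4}$, respectively, when the implications hold. This covers discrete data. It also covers high-dimensional baseline covariates if shocks are logistic, utility is linear in parameters, and a learner attains the rate $n^{-1/4}$.
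4. Binary instruments and shocks that are not log-concave allow confounding to go undetected. For a multinomial logit choice, we find the exact number of instrument values needed outside a null set of designs.

Our assumptions and those of HKL are not nested. In particular, we maintain the instrument validity that they test.

Our paper belongs to the literature that uses instruments to assess unconfoundedness, including Entner, Hoyer and Spirtes (2013) and de Luna and Johansson (2014). Einav, Finkelstein and Cullen (2010) detect selection from the slope of a cost curve. Heckman, Schmierer and Urzua (2010) detect it by comparing local average treatment effects, and we use the same contrast. Its sign under log-concavity follows from classical total positivity (Efron, 1965; Karlin, 1968; see Heckman and Honoré, 1990, for log-concavity in the Roy model). The one-period case of our first result is therefore close to known arguments. To our knowledge, the dynamic equivalence, the bias bounds, the two rates, and the multinomial threshold are new.

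Our paper also relates to work that identifies dynamic models under selection on unobservables. That work uses large support (Heckman and Navarro, 2007), rank similarity (Han, 2021), or factor structures for repeated outcomes (Bunting, Diegert and Maurel, 2024). We need none of these, but obtain point identification only when the implications hold.

Section 2 gives the assumptions and the equivalence, and Section 3 the bias bounds. Section 4 treats inference and Section 5 the number of instrument values. Section 6 concludes. All proofs are in the Appendix.

## 2 Assumptions and implications with pre- and post-treatment covariates

In period $t=1,\dots,T$ we observe covariates $X_t$, an instrument $Z_t$, and a treatment $D_t\in\{0,1\}$, in this order. The outcome is $Y=X_{T+1}$. All variables take values in standard Borel spaces. Let $H_t=(X_1,D_1,\dots,D_{t-1},X_t)$ be the history without instruments, and let $H=H_{T+1}$.

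The setup of HKL corresponds to $T=2$. We speak of the *mediation model* when $T=2$ and $X_2$ is absent, and then write $(X,D,M)$ for $(X_1,D_1,D_2)$. Sample selection is the case in which $D_2$ indicates response and $X_3$ is recorded as zero for nonrespondents.

An unobserved variable $U$ of arbitrary dimension contains all potential covariates and outcomes $X_t(d_1,\dots,d_{t-1})$, along with any private information. Put $U_t=(U,D_1,\dots,D_{t-1})$.

**Assumption 1 (Instrument validity and treatment choice).** *$X_t=X_t(D_1,\dots,D_{t-1})$, $Z_t$ is a function of $(H_t,V_t)$, and*
$$D_t=1\{\varepsilon_t\le J_t+c_t(H_t,Z_t)\}.\tag{2.1}$$
*The index $J_t$ is a real function of $U_t$, the function $c_t$ is bounded, and $U,V_1,\varepsilon_1,\dots,V_T,\varepsilon_T$ are mutually independent.*

Each instrument is thus randomized given the history, is not known in advance, and only shifts the incentive for its own treatment. Confounding enters through the unobserved indices $J_t$, which may be dependent over time.

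**Assumption 2 (Log-concave shocks).** *$\varepsilon_t$ has distribution function $F_t$ and a density $f_t>0$ on $\mathbb R$ with $\log f_t$ strictly concave.*

Logit and probit shocks qualify. Neither $F_t$ nor $c_t$ has to be known.

**Assumption 3 (Three first-stage values).** *For almost every $h$, the propensity score $\pi_t(h,Z_t)=P(D_t=1\mid H_t=h,Z_t)$ is not concentrated on two or fewer points given $H_t=h$.*

This condition can be checked in the data. For the next one, consider a payoff and the subject's gain from treatment,
$$\Pi_t=u_t(H)+\sum_{r>t}\beta_{tr}D_r\{c_r(H_r,Z_r)-\varepsilon_r\},$$
$$\Gamma_t=E[\Pi_t\mid U_t,D_t=1]-E[\Pi_t\mid U_t,D_t=0].$$

**Assumption 4 (Selection on gains).** *For some bounded functions $u_t$ and constants $\beta_{tr}$, we have $E[\Gamma_t\mid H_t,J_t]=\gamma_t(H_t,J_t)$ with $\gamma_t(h,\cdot)$ strictly increasing.*

The payoff need not be known and may differ across periods. For instance, $u_t=D_tY$ with $\beta_{tr}=0$ covers monotone selection on the level of a bounded outcome. Models without confounding are included by taking $J_t=0$. The leading case is dynamic discrete choice in the tradition of Rust (1987), with unrestricted private learning.

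**Lemma 1 (Optimizing subjects).** *Let covariates, instruments, and shocks be generated as in Assumptions 1 and 2. Suppose that in period $t$ the subject sees the instruments and shocks up to $t$ and a signal $S_t$. The signal is a function of $U_t$ and includes $H_t$ and all earlier signals. If she maximizes*
$$E\Big[u(H)+\sum_tD_t\{c_t(H_t,Z_t)-\varepsilon_t\}\Big]$$
*for a bounded $u$, then (2.1) and Assumption 4 hold with $u_t=u$, $\beta_{tr}=1$, and $\gamma_t(h,j)=j$.*

The testable implications are the multi-period analogue of those in HKL, stated for all later covariates, treatments, and the outcome jointly:
$$H\perp\!\!\!\perp Z_t\mid H_t,D_t\qquad\text{for }t=1,\dots,T.\tag{TI}$$

**Theorem 1.** *Under Assumptions 1–4, the following are equivalent.*

- *(i) (TI) holds.*
- *(ii) For every $t$, $J_t$ is almost surely a function of $H_t$.*
- *(iii) For every $t$, $U\perp\!\!\!\perp(Z_t,D_t)\mid H_t$.*
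- *(iv) For every $t$, the potential covariates and outcomes are jointly independent of $D_t$ given $H_t$.*

The conclusion concerns the whole population, even if the instruments move only a small part of it. HKL argue informally that violations confined to counterfactual values are implausible. Under our assumptions they are impossible.

**Corollary 1 (Mediation).** *Consider the mediation model under Assumptions 1–4.*

*(a) If (TI) holds, then $D$, $\{M(0),M(1)\}$, and $\{Y(d,m)\}_{d,m}$ are mutually independent given $X$.*

*(b) If $Y$ is bounded and subjects optimize with $u=bY+u_0(X,D,M)$, then (TI) is equivalent to*
$$E[Y\mid D,X,Z_1]=E[Y\mid D,X],\qquad E[Y\mid D,M,X,Z_2]=E[Y\mid D,M,X].$$

Part (a) contains the cross-world condition of Pearl (2001). Dependence through the shocks is excluded by Assumption 1, and dependence through private information is excluded by (TI). Part (b) shows that two of the three mean restrictions tested by HKL then suffice.

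## 3 Bias when the implications hold approximately

Let $\|\cdot\|$ be the total variation norm, which for densities is the $L^1$ norm. We measure the violation of (TI) by
$$\Delta=\sum_{t=1}^T E\big\|P(H\in\cdot\mid H_t,D_t,Z_t)-P(H\in\cdot\mid H_t,D_t)\big\|.$$
Fix constants $B\ge1$ and $0<\eta<1$.

**Assumption 5 (Uniform bounds).** *For every $t$:*

- *(a) $|J_t|,|c_t|,|u_t|,|\beta_{tr}|\le B$.*
- *(b) On $[-3B,3B]$, $f_t$ is twice continuously differentiable, $\eta\le f_t\le1/\eta$, $|f_t'|\le1/\eta$, and $(\log f_t)''\le-\eta$.*
- *(c) Given $H_t=h$, there are three sets of instrument values, each of probability at least $\eta$, such that $\pi_t(h,\cdot)$ rises by at least $\eta$ from any point of one set to any point of the next.*

**Assumption 6 (Approximate selection on gains).** *$E[\Gamma_t\mid H_t,J_t]=\gamma_t(H_t,J_t)+\omega_t$, where $\gamma_t(h,j)-\gamma_t(h,j')\ge\eta(j-j')$ for $j>j'$, and $\sum_tE\omega_t^2\le\rho^2$.*

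Optimizing subjects have $\rho=0$. Suppose instead that mistakes or private tastes contained in $S_t$ drive a wedge between $J_t$ and $E[\Gamma_t\mid S_t]$. Then $\rho^2$ can be taken as the sum of the mean squared wedges, however these relate to the outcomes.

A *regime* $g$ assigns $D_t=d$ with probability $g_t(d\mid H_t)$. Let $P^g$ be the law of $H$ under this intervention. The g-formula is
$$G^g(dh)=P(dx_1)\prod_tg_t(d_t\mid h_t)\,P(dx_{t+1}\mid h_t,d_t).$$
In the mediation model, the usual formula for $E[Y(d,M(d'))]$ is
$$\theta_{dd'}=E\sum_mE[Y\mid X,D=d,M=m]\,P(M=m\mid X,D=d').$$
Finally, let $\sigma_t^2=E\operatorname{Var}(J_t\mid H_t)$ and $\sigma^2=\sum_t\sigma_t^2$.

**Theorem 2.** *Under Assumptions 1, 2, 5, and 6, there is a constant $C$ depending only on $(T,B,\eta)$ such that:*

*(a) $\sigma^2\le C(\Delta+\rho^2)$.*

*(b) $\|P^g-G^g\|\le C(\Delta+\rho^2)$ for every regime $g$.*

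*(c) In the mediation model with $|Y|\le1$,*
$$\big|E[Y(d,M(d'))]-\theta_{dd'}\big|\le C(\Delta+\rho^2)^{1/2}.$$

*For sufficiently small $\eta$, the exponent in (c) cannot be raised, even for optimizing subjects with logistic shocks.*

The constant does not depend on the dimension of the covariates or of the private information. Departures from optimization enter (b) only through their square.

Part (b) does not follow from (a) alone, because hidden variation of size $\sigma$ ordinarily causes bias of order $\sigma$. The first-order term is a covariance between the index and later observables, and the instruments reveal that covariance. Natural effects involve a covariance between the index under one treatment and the outcome under the other. It is never observed, which accounts for the square root.

## 4 Inference

We observe $n$ independent subjects, with $|Y|\le1$. Either of the following settings may be used.

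**Assumption 7 (Discrete data).** *The observed variables lie in a given finite set, and Assumption 6 holds with $\rho=0$.*

**Assumption 7m (High-dimensional baseline covariates).**

- *(a) Subjects optimize as in Lemma 1 with standard logistic shocks. Utility is $u=\sum_{i=1}^Ib_iu^{(i)}$, with known functions $|u^{(i)}|\le1$ and unknown $|b_i|\le B$.*
- *(b) All observed variables except $X_1$ lie in given finite sets. Each $Z_t$ takes the values $1,2,3$, which are the sets of Assumption 5(c) in this order. Given $X_1$, every combination of $X_2,\dots,X_T$, instruments, and treatments has probability at least $\eta$.*
- *(c) Let $p(x)$ be the vector of cell probabilities of the finite variables given $X_1=x$. A learner trained on half the sample returns probability vectors $\hat p(x)$ with $E\|\hat p(X_1)-p(X_1)\|^2\le Bn^{-1/2}$ at an independent $X_1$.*

Let $\theta$ be the mean outcome under a given regime, or $E[Y(d,M(d'))]$ in the mediation model. The respective intervals are
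$$\hat\theta\pm C(\hat S+n^{-1/2})\qquad\text{and}\qquad\hat\theta\pm C(\hat S+n^{-1/2})^{1/2}.\tag{4.1}$$
Under Assumption 7, $\hat\theta$ and $\hat S$ are the sample versions of the identifying formula and of $\Delta$. Under Assumption 7m, they are built from finitely many cross-fitted averages as in Chernozhukov et al. (2018), which Appendix A.3 defines.

**Theorem 3.** *Fix $0<\alpha<1/2$.*

*(a) Under Assumptions 1, 2, 5, and either 7 or 7m, the intervals (4.1) cover $\theta$ with probability at least $1-\alpha$ for every $n\ge2$. Here $C$ depends only on $\alpha$, $T$, and the constants and support sizes in the assumptions.*

*(b) If (TI) also holds, their expected lengths are uniformly $O(n^{-1/2})$ and $O(n^{-1/4})$.*

*(c) There is a family of mediation models with optimizing subjects, logistic shocks, binary $Y$, $u=Y$, three-valued instruments, and no covariates, which satisfies Assumption 5 with common constants. Every interval for $E[Y(0,M(1))]$ with coverage $1-\alpha$ on this family has expected length at least a positive constant times $n^{-1/4}$ at a member that satisfies (TI).*

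No pretest is involved. The intervals remain valid when (TI) fails, and widen with the estimated violation. For dynamic effects, verifying ignorability therefore costs nothing in the rate of convergence. For natural effects, it halves the exponent.

## 5 The number of instrument values

Consider one period, no covariates, and an optimizing subject. The instrument takes $k\ge2$ values with positive probability. We call the corresponding distinct incentives $c^1,\dots,c^k$ the *design*.

Besides binary choice, we consider multinomial logit choice among $K\ge2$ alternatives. There $c^j\in\mathbb R^K$, and at instrument value $j$ the subject maximizes $E[u(a,Y(a))\mid S_1]+c_a^j$ plus independent standard Gumbel shocks, with $u$ bounded. Constants can be moved between $u$ and the incentives, so we normalize $E[u(D,Y)\mid D=a]=0$ for all $a$. The design thus includes the observed mean payoffs.

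A design *fails* if some model with this design has a binary outcome that is independent of $(Z,D)$, although an average treatment effect is nonzero.

**Theorem 4.**

*(a) In binary choice with a positive continuous shock density and finite mean, every design with two values fails.*

*(b) If that density is not log-concave, some design with three values fails.*

*(c) In multinomial logit choice, let $k^*=(K-2)2^{K-1}+3$. If $k<k^*$, Lebesgue almost every design fails. If $k\ge k^*$, there is a nonempty open set of designs on which $Y\perp\!\!\!\perp Z\mid D$ implies $U\perp\!\!\!\perp(Z,D)$.*

For $K=2,3,4$, the thresholds are $3$, $7$, and $19$. The sequential structure in HKL therefore matters. Two programs chosen one after the other need three instrument values each. If the four combinations are chosen in a single logit decision, almost every design with fewer than nineteen values fails.

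## 6 Conclusion

For binary treatments with valid three-valued instruments, strictly log-concave independent shocks, and selection on gains, sequential ignorability can be verified without faithfulness. Under uniform bounds, the size of the violation limits the bias, linearly for dynamic effects and through a square root for natural effects. Our constants are conservative, and we have not studied finite sample performance numerically. Sharp constants, anticipated instruments, and invalid instruments remain open.

## A Appendix

### A.1 Proofs of identification results

**Proof of Lemma 1.** Fix a path $d$ of earlier treatments. Under any decision rules, the event that this path occurs, and the instruments and shocks along it, are functions of $S_t(d)$ and $(V_r,\varepsilon_r)_{r\le t}$. The latter variables are independent of $U$. Hence the subject's posterior for $U$ is its law given $S_t(d)$ alone, whatever the earlier rules were.

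Suppose that the optimal later choices have the form (2.1). Choosing $D_t=1$ rather than $0$ then raises expected utility by $E[\Gamma_t\mid S_t]+c_t-\varepsilon_t$. The optimal choice is therefore (2.1) with $J_t=E[\Gamma_t\mid S_t]$, and ties have probability zero. Backward induction gives this for all $t$. Since $(H_t,J_t)$ is a function of $S_t$, we have $E[\Gamma_t\mid H_t,J_t]=J_t$. ∎

**Preliminary identities.** Fix $t$ and $h$, and omit them where possible. Write $E_h$ for expectation given $H_t=h$, and put $F^1=F$ and $F^0=1-F$. By Assumption 1, $Z_t\perp\!\!\!\perp U_t\mid H_t$ and $H\perp\!\!\!\perp Z_t\mid U_t,D_t$.

For a bounded function $\psi$ of $H$, let
$$m_d=E[\psi\mid U_t,D_t=d],\qquad\mu_d=E[\psi\mid H_t=h,D_t=d].$$
The two independences give
$$e_d(z):=E[(\psi-\mu_d)1\{D_t=d\}\mid h,z]=E_h\big[F^d(J+c(z))(m_d-\mu_d)\big].\tag{A.1}$$
Define
$$\delta_t(h,z)=\sum_dP(D_t=d\mid h,z)\,\|P(H\in\cdot\mid h,d,z)-P(H\in\cdot\mid h,d)\|.$$
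Then $\Delta=\sum_tE\delta_t(H_t,Z_t)$ and $|e_0(z)|+|e_1(z)|\le\sup|\psi|\,\delta_t(h,z)$.

Take $z_1,z_2,z_3$ such that $s_i=c(z_i)$ is strictly increasing in $i$, or equivalently $\pi(z_i)$ is. For $i=1,2$, put
$$a_i(x)=F(x+s_{i+1})-F(x+s_i),\qquad\bar a_i=E_ha_i(J)=\pi(z_{i+1})-\pi(z_i),$$
and let $\chi=\bar a_2a_1-\bar a_1a_2$. Note that $E_h\chi(J)=0$ and $|\chi|\le1$. The regression $y(z)=E[\psi\mid h,z]$ has two expressions:
$$y(z)=E_hm_0+E_h[F(J+c(z))(m_1-m_0)],$$
$$y(z)=\mu_0+(\mu_1-\mu_0)\pi(z)+e_0(z)+e_1(z).$$
Consider the observable contrast
$$\kappa_t(\psi)=\bar a_2\{y(z_2)-y(z_1)\}-\bar a_1\{y(z_3)-y(z_2)\}.$$
The two expressions yield
$$\kappa_t(\psi)=E_h[(m_1-m_0)\chi(J)],\qquad|\kappa_t(\psi)|\le\sum_{i=1}^3|e_0(z_i)+e_1(z_i)|.\tag{A.2}$$

Let $J'$ be an independent copy of $J$ given $h$. Symmetrizing gives
$$E_h[\gamma(J)\chi(J)]=\tfrac12E_h\Big[\{\gamma(J)-\gamma(J')\}\int_{s_1}^{s_2}\!\!\int_{s_2}^{s_3}Q(J,J',s,s')\,ds'\,ds\Big],\tag{A.3}$$
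where
$$Q(x,x',s,s')=f(x+s)f(x'+s')-f(x+s')f(x'+s).$$
Strict concavity of $\log f$ gives $Q>0$ when $x>x'$ and $s'>s$. Also, $Q$ is antisymmetric in $(x,x')$. For strictly increasing $\gamma$, (A.3) is therefore positive unless $J$ is degenerate given $h$.

**Proof of Theorem 1.** Under (ii), $(Z_t,D_t)$ is a function of $(H_t,V_t,\varepsilon_t)$, which gives (iii). Clearly (iii) implies (iv). It also implies (i), because $H$ is a function of $(U,H_t,D_t)$ and later independent variables.

We show by backward induction that each of (i) and (iv) implies (ii). Suppose that $J_r$ is a function of $H_r$ for all $r>t$. Then $E[D_r(c_r-\varepsilon_r)\mid U_r]$ is a bounded function $\phi_r(H_r)$. Take
$$\psi=u_t+\sum_{r>t}\beta_{tr}\phi_r(H_r).$$
Both values of $D_t$ have positive probability given $U_t$, so iterated expectations give $m_1-m_0=\Gamma_t$.

Under (i), Assumption 3 provides, for almost every $h$, three instrument values with distinct propensity scores and $e_d(z_i)=0$. By (A.2) and Assumption 4, $E_h[\gamma(J)\chi(J)]=0$. Hence $J$ is degenerate given $h$.

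Under (iv), the induction hypothesis makes $m_1-m_0$ a function of $H_t$ and the potential covariates and outcomes. Thus
$$0=\operatorname{Cov}_h(\Gamma_t,D_t)=\operatorname{Cov}_h\big(\gamma(J),P(D_t=1\mid U_t)\big).$$
Both arguments on the right are strictly increasing functions of $J$, so $J$ is again degenerate. ∎

**Proof of Corollary 1.** (a) Since $P(D=d\mid U)>0$, statement (ii) makes each potential index $J_2(d)$ a function of $X$. Hence $D$ is a function of $(X,V_1,\varepsilon_1)$, and $(M(0),M(1))$ is a function of $(X,V_2,\varepsilon_2)$. The potential outcomes are functions of $U$.

(b) The proof that (i) implies (ii) only used $e_d(z)=0$ for the displayed $\psi$. At $t=2$, this is given by the second mean restriction. It follows that $J_2$ is a function of $(X,D)$, so $M\perp\!\!\!\perp Z_1\mid X,D$. At $t=1$ we have $\psi=bY+u_0(X,D,M)+\phi_2(X,D)$, and the first mean restriction now gives $e_d(z)=0$. The converse is immediate. ∎

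### A.2 Proof of Theorem 2

Constants $C$, including those implicit in $O(\cdot)$, depend only on $(T,B,\eta)$. Assumption 5 gives $P(D_t=d\mid U_t,Z_t)\ge\eta$. Put
$$\tau_t=E[J_t\mid H_t],\qquad v_h=\operatorname{Var}(J_t\mid H_t=h),\qquad\bar\delta_h=E_h\delta_t(h,Z_t).$$
Choose $z_i$ in the $i$th set of Assumption 5(c) with $\delta_t(h,z_i)\le\bar\delta_h/\eta$. Since $f\le1/\eta$, we have $s_{i+1}-s_i\ge\eta^2$. If $x\ge x'$, $s'\ge s$, and all four arguments of $f$ lie in $[-3B,3B]$, Assumption 5(b) and $e^y-1\ge y$ give
$$Q(x,x',s,s')\ge\eta^3(x-x')(s'-s).\tag{A.4}$$

*Step 1: Replacing the payoff by a function of $H$.* This step adapts the representation of Hotz and Miller (1993) and the second-order insensitivity used by Aguirregabiria and Mira (2002). Let $\Phi_r(x)=\int_0^xF_r$. Integration by parts gives, for fixed $j$ and $c$,
$$E[(c-\varepsilon_r)1\{\varepsilon_r\le j+c\}]=k_r+\Phi_r(j+c)-jF_r(j+c),$$
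where $k_r$ does not depend on $(j,c)$. Define the bounded functions
$$\varphi_r=E[\Phi_r(\tau_r+c_r)\mid H_r]-\tau_rD_r,\qquad\psi_t=u_t+\sum_{r>t}\beta_{tr}\varphi_r.$$
Then $E[D_r(c_r-\varepsilon_r)-\varphi_r\mid U_r]-k_r$ equals
$$E\big[\Phi_r(J_r+c_r)-\Phi_r(\tau_r+c_r)-(J_r-\tau_r)F_r(J_r+c_r)\mid U_r\big],$$
which is $O((J_r-\tau_r)^2)$ by Taylor's theorem. The constants $k_r$ cancel from the gain. Using $P(D_t=d\mid U_t)\ge\eta$, we obtain for $\psi=\psi_t$
$$E|\Gamma_t-(m_1-m_0)|\le C\sum_{r>t}\sigma_r^2.\tag{A.5}$$

*Step 2: Part (a).* By (A.3), (A.4), and Assumption 6, $E_h[\gamma(J)\chi(J)]\ge\eta^{10}v_h$. Since $\chi$ is Lipschitz on $[-B,B]$ and $E_h\chi(J)=0$, we have $E_h\chi(J)^2\le Cv_h$. Thus (A.2) and the Cauchy–Schwarz inequality give
$$\eta^{10}v_h\le\kappa_t(\psi_t)+E_h|\Gamma_t-(m_1-m_0)|+C(v_hE_h\omega_t^2)^{1/2}.\tag{A.6}$$
The first term is at most $C\bar\delta_h$. The last is at most $\eta^{10}v_h/2+CE_h\omega_t^2$. Integrating over $h$ and using (A.5),
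$$\sigma_t^2\le C\Big(\Delta+\rho^2+\sum_{r>t}\sigma_r^2\Big).$$
Backward induction proves (a).

*Step 3: The bias in one period.* Let $\psi$ be any function of $H$ bounded by a constant $C$. Put
$$\nu_d=E_h[m_d-\mu_d],\qquad\nu_d'=E_h[(J-\tau)(m_d-\mu_d)],\qquad x_i=\tau+s_i.$$
Expanding (A.1) around $J=\tau$ gives
$$e_d(z_i)=F^d(x_i)\nu_d+(2d-1)f(x_i)\nu_d'+O(v_h),\qquad i=1,2.\tag{A.7}$$
Up to sign, the determinant of this system is $\int_0^\infty Q(x_2,x_1,-s,0)\,ds$ for $d=1$ and $\int_0^\infty Q(x_2,x_1,0,s)\,ds$ for $d=0$. The integrands are nonnegative, and (A.4) applies for $s\le1$. Both integrals are therefore at least $\eta^5/2$, and
$$|\nu_d|\le C(\bar\delta_h+v_h).\tag{A.8}$$

*Step 4: Part (b).* Let $p_t$ and $\bar p_t$ be the probabilities of the realized $D_t$ given $U_t$ and given $H_t$. Write $g_t=g_t(D_t\mid H_t)$. For a function $\psi_0$ of $H$ with $|\psi_0|\le1$,
$$\int\psi_0\,dP^g=E\Big[\psi_0\prod_t\frac{g_t}{p_t}\Big],\qquad\int\psi_0\,dG^g=E\Big[\psi_0\prod_t\frac{g_t}{\bar p_t}\Big].$$
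Set $\psi=\psi_0\prod_tg_t/\bar p_t$, a function of $H$ bounded by $\eta^{-T}$. Set $\xi_t=\bar p_t/p_t-1$.

Given $H_t$, the probability $P(D_t=1\mid U_t)$ is Lipschitz in $J_t$ and has mean $P(D_t=1\mid H_t)$. Hence $E\xi_t^2\le C\sigma_t^2$. The $\xi_t$ are bounded, so
$$\Big|\prod_t(1+\xi_t)-1-\sum_t\xi_t\Big|\le C\sum_t\xi_t^2.$$
It follows that
$$\int\psi_0\,d(P^g-G^g)=\sum_tE[\psi\xi_t]+O(\sigma^2).\tag{A.9}$$
Conditioning on $(U_t,D_t)$ shows that $E_h[\psi\xi_t]=\sum_dP(D_t=d\mid h)\nu_d$. By (A.8), the right side of (A.9) is $O(\Delta+\sigma^2)$. Part (a) now gives (b).

*Step 5: Part (c).* By Assumption 1,
$$E[Y(d,M(d'))]=E\sum_mY(d,m)P(M=m\mid U,D=d').$$
Replacing the last factor by $P(M=m\mid X,D=d')$ changes this by at most $C\sigma_2$, because $P(D=d'\mid U)\ge\eta$. The result is the mean outcome of the regime that sets $D=d$ and draws $M$ from $P(M\in\cdot\mid X,D=d')$. The g-formula for this mean is $\theta_{dd'}$. Since $|E[\psi\xi_t]|\le C\sigma$ and $\sigma$ is bounded, (A.9) yields
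$$|E[Y(d,M(d'))]-\theta_{dd'}|\le C\sigma.\tag{A.10}$$
Part (a) gives (c).

*Step 6: Sharpness.* Take no covariates, logistic shocks, $Z_t$ uniform on $\{-1,0,1\}$, $c_t=Z_t$, and $u=Y$. Let $A=\pm1$ with equal probability. For $0\le s\le1/4$, let the binary potential outcomes satisfy
$$P(Y(1,m)=1\mid A)=\tfrac12+sAm,\qquad P(Y(0,m)=1\mid A)=\tfrac12+\tfrac14Am.$$
The subject has no signal in period 1, and learns $A$ in period 2 exactly when $D=1$. Optimal choice gives
$$J_2(1)=sA,\qquad J_2(0)=0,\qquad J_1=E[\Phi(sA+Z_2)-\Phi(Z_2)].$$
Assumption 5 holds for all these $s$ once $\eta$ is small, and $\rho=0$.

Every observed cell probability is a smooth even function of $s$ and is positive at $s=0$. The observed laws therefore satisfy $\|P_s-P_0\|=O(s^2)$. Since (TI) holds at $s=0$, we have $\Delta=O(s^2)$. On the other hand, $\theta_{01}=1/2$, while
$$E[Y(0,M(1))]=\tfrac12+\tfrac14E[AF(sA+Z_2)]\ge\tfrac12+s/C.\tag{A.11}$$
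No exponent above $1/2$ is therefore possible. ∎

### A.3 Proof of Theorem 3

Constants may now depend on all quantities listed in part (a). In each setting we construct functionals $\theta^*$ and $S\ge0$ of the observed law, with estimators $\hat\theta$ and $\hat S\ge0$, such that:

- $|\theta-\theta^*|\le CS$ for regimes, and $|\theta-\theta^*|\le CS^{1/2}$ for natural effects;
- $S=0$ under (TI);
- $E|\hat\theta-\theta^*|+E|\hat S-S|\le Cn^{-1/2}$.

Markov's inequality then gives (a), and Jensen's inequality gives (b).

*Assumption 7.* Let $\theta^*$ be the identifying formula and $S=\Delta$. Theorem 2 gives the first property, and the second is immediate. The empirical law on $N$ cells satisfies $E\|\hat P-P\|\le(N/n)^{1/2}$. For any conditioning variable with values $a$, and arbitrary conditional laws on empty cells, the triangle inequality gives
$$\sum_aP(a)\|P(\cdot\mid a)-\hat P(\cdot\mid a)\|\le2\|P-\hat P\|.\tag{A.12}$$
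The $t$th term of $\Delta$ is the distance between the law of $(Z_t,H)$ and $P(h_t,d_t,z_t)P(\cdot\mid h_t,d_t)$. By (A.12), it changes by at most $4\|P-\hat P\|$.

In $\theta^*$, replace the factors by their empirical versions one at a time, starting with the last. Each change is weighted by at most $\eta^{-T}$ times the true probability of its conditioning cell. Thus (A.12) gives $|\hat\theta-\theta^*|\le C\|\hat P-P\|$.

*Assumption 7m.* We first construct observable versions of the functions in Step 1. For given coefficients $b$, define backward in time
$$\tilde\psi_t=u+\sum_{r>t}\tilde\varphi_r,\qquad\tilde\varphi_t=E[\Phi(F^{-1}(\pi_t))\mid H_t]-\tilde\tau_tD_t,$$
where $\tilde\tau_t(h)=\{y(z_2)-y(z_1)\}/\bar a_1$ is computed for $\psi=\tilde\psi_t$. These functions are bounded and affine in $b$. We claim that
$$E|\tilde\varphi_t-\varphi_t|\le C\sum_{r\ge t}\sigma_r^2.$$
If this holds after period $t$, then (A.5) also holds for $\tilde\psi_t$. Since $E_h[\Gamma_t\mid J]=J$,
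$$\bar a_1(\tilde\tau_t-\tau_t)=\operatorname{Cov}_h(J,a_1(J))+E_h[(m_1-m_0-\Gamma_t)a_1(J)].$$
The covariance is $O(v_h)$. Taylor's theorem also gives $F^{-1}(\pi(z))=\tau+c(z)+O(v_h)$. This proves the claim by induction.

Consequently (A.6) applies to $\tilde\psi_t$ with $\omega_t=0$, and
$$\eta^{10}\sigma_t^2\le E\kappa_t(\tilde\psi_t)+C\sum_{r>t}\sigma_r^2.$$
No absolute value is needed inside this expectation. Write $E\kappa_t(\tilde\psi_t)=\kappa_{t0}+\sum_ib_i\kappa_{ti}$, and set $S=\sum_{t}\sum_{i=0}^I|\kappa_{ti}|$. Backward induction gives $\sigma^2\le CS$. Each $\kappa_{ti}$ is the mean contrast of a bounded function of $H$, so it vanishes under (TI) by (A.2).

For natural effects, take $\theta^*=\theta_{dd'}$ and use (A.10). For a regime, take $\psi$ from Step 4 with $\psi_0=Y$. In (A.7), replace $F^d(x_i)$ by $P(D_t=d\mid h,z_i)$ and $f(x_i)$ by $\pi(z_i)\{1-\pi(z_i)\}$. For logistic shocks, both replacements have error $O(v_h)$. The new determinant has absolute value
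$$P(D_t=d\mid h,z_1)P(D_t=d\mid h,z_2)\,\bar a_1\ge\eta^3.$$
Solving without the remainder gives an observable $\tilde\nu_{td}=\nu_d+O(v_h)$. This is the linear extrapolation in the propensity score used by Brinch, Mogstad and Wiswall (2017). By (A.9),
$$\theta^*=\int Y\,dG^g+\sum_tE\sum_dP(D_t=d\mid H_t)\tilde\nu_{td}$$
satisfies $|\theta-\theta^*|\le C\sigma^2\le CS$.

Each of $\theta^*$ and $\kappa_{ti}$ has the form $E\Psi(X_1,p(X_1))$. Here $\Psi$ is a known composition of rational functions and logarithms, whose denominators and logarithmic arguments are bounded away from zero on the admissible set. After a smooth cutoff outside that set, $\Psi$ and its first two derivatives in $p$ are uniformly bounded.

Let $1_i$ be the vector of cell indicators for subject $i$. Let $\hat p_i$ be the prediction at $X_{1i}$ from the other half of the sample. Estimate the functional by the average of
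$$\Psi(X_{1i},\hat p_i)+\nabla_p\Psi(X_{1i},\hat p_i)'(1_i-\hat p_i).$$
Given the training half, these terms are bounded and independent. Their bias is at most $C$ times the mean squared error of $\hat p$. The mean absolute error of the average is thus $O(n^{-1/2})$, as required.

*Part (c).* Use the family in Step 6. The chi-square divergence of $P_s$ from $P_0$ is $O(s^4)$. Take $s=s_0n^{-1/4}$ with $s_0>0$ small. The probabilities of any event under the two sample laws then differ by at most $(1-2\alpha)/2$. Under $P_0$, a valid interval therefore contains both parameter values with probability at least $(1-2\alpha)/2$. By (A.11), these values are at least $s/C$ apart. ∎

### A.4 Proof of Theorem 4

Call the vector $w\in\mathbb R^K$ of expected payoffs the subject's type. Let $p(w+c^j)$ be her choice probabilities and $\iota_a$ the $a$th unit vector. In binary choice, take $w=(0,w_2)$ and $p_2=F(w_2+c^j)$. A *certificate* is a vector $\lambda\ne0$ with $\sum_j\lambda_j=0$ and
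$$\Lambda(w):=\sum_j\lambda_j\,w'p(w+c^j)\ge0\quad\text{for all }w.$$

We use the following fact twice.

(∗) *If $N_i$ are pairwise nonproportional linear forms, $L_i$ are linear forms, and $\sum_iL_i/N_i=0$ on an open set, then $L_i=\alpha_iN_i$ with $\sum_i\alpha_i=0$.*

Indeed, clearing denominators shows that $N_i$ divides $L_i\prod_{j\ne i}N_j$, and hence divides $L_i$.

**Lemma A.1.** *A design without a certificate fails, provided in the logit case that no two $c^j$ differ by a constant vector.*

*Proof.* Let $x(w)=\big(w'p(w+c^j)-w'p(w+c^1)\big)_{j=2}^k$. These vectors lie in no closed half-space through the origin, so the convex cone they generate is $\mathbb R^{k-1}$. Finitely many of them already generate it.

Let $\mathcal L$ be the span of the arrays $(p_a(w+c^j))_{a,j}$, and choose a finite set $W$ of types whose arrays span $\mathcal L$. Put unit mass on each type in $W$ and on $R\iota_2$. Add nonnegative masses so that $x$ integrates to zero. Since $x(R\iota_2)\to0$ as $R\to\infty$, the added masses can be kept bounded and on a fixed finite set. For large $R$, normalizing gives a law of types with $Ex(w)=0$ and $E[w_2-w_1]>0$.

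The array $y_{aj}=E[w_ap_a(w+c^j)]$ then has equal column sums. We show that $y\in\mathcal L$. In binary choice, its first row is zero and its second is constant, so it is a multiple of the limiting array of $R\iota_2$. In the logit case, apply (∗) in the variables $e^{w_a}$. Any array orthogonal to $\mathcal L$ has entries $\alpha_j$ that do not depend on $a$ and sum to zero. It is therefore orthogonal to $y$.

Hence there is a function $l$, zero outside $W$, with
$$E[\{l(w)+w_a\}p_a(w+c^j)]=0\quad\text{for all }a,j.$$
For large $L$, set $P(Y(a)=1\mid w)=\frac12+\{l(w)+w_a\}/L$ and $u=L(Y-\frac12)$. A subject who knows $w$ chooses with probabilities $p(w+c^j)$, because $l(w)$ is common to all alternatives. Then $P(Y=1\mid Z,D)=1/2$, but $E[Y(2)-Y(1)]>0$. ∎

**Part (a).** The function $w_2\{F(w_2+c^2)-F(w_2+c^1)\}$ takes both signs, so there is no certificate.

**Part (b).** For $h>0$, let $a(x)=F(x+h)-F(x)$ and $r(x)=a(x)/a(x+h)$. Suppose that $r$ were nondecreasing for every $h$. Then $a(x+nh)^2\ge a(x)a(x+2nh)$ for all $n$. Taking $h=s/n$ and $n\to\infty$ gives $f(x+s)^2\ge f(x)f(x+2s)$, so $f$ would be log-concave.

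Hence there are $h$ and $x<c<x'$ with $r(x)>r(x')$. Use the design $(c,c+h,c+2h)$. A certificate would give $(\alpha_0,\alpha_1)\ne0$ such that $\alpha_0+\alpha_1r$ is nonpositive to the left of $c$ and nonnegative to its right. This is impossible if $\alpha_1=0$, and the points $x,x'$ exclude $\alpha_1>0$. Finally, $a$ is positive and vanishes at $\pm\infty$. So $r<1$ at some point left of $c$ and $r>1$ at some point right of $c$, which excludes $\alpha_1<0$. Lemma A.1 applies.

**Part (c), $k<k^*$.** For $a\in A\subseteq\{1,\dots,K\}$, let $p_a^A(c)=e^{c_a}/\sum_{b\in A}e^{c_b}$. Collect these $K2^{K-1}$ numbers in a vector $\mathbf p(c)$. By (∗), the linear relations among its coordinates form a space of dimension $2^K-2$. The vectors $\mathbf p(c)$ thus span a space of dimension
$$N=K2^{K-1}-2^K+2=k^*-1.$$

Suppose that $\lambda$ is a certificate. Evaluate $\Lambda$ at $w=s\iota_a-R\sum_{b\notin A}\iota_b$ and let $R\to\infty$. This gives $s\sum_j\lambda_jp_a^A(s\iota_a+c^j)\ge0$ for all $s$. Letting $s\to0$ from both sides yields
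$$\sum_j\lambda_j\mathbf p(c^j)=0.\tag{A.13}$$
For $k\le N$, the vectors $\mathbf p(c^j)$ are linearly independent for some design. By analyticity, they are so for almost every design. These designs have no certificate, and they fail by Lemma A.1.

**Part (c), $k\ge k^*$.** It suffices to treat $k=N+1$, as further instrument values can be ignored. Index the design by $0,\dots,N$. Start with $c^0=0$ and $c^a=(\log2)\iota_a$ for $a=1,\dots,K$, with weights $\lambda_0=K$ and $\lambda_a=-1$.

Write $q=p(w)$. Then $p(w+c^a)=(q+q_a\iota_a)/(1+q_a)$, and
$$\Lambda(w)=-\sum_a\frac{q_a(w_a-w'q)}{1+q_a}=\sum_{a<b}\frac{q_aq_b(w_a-w_b)(q_a-q_b)}{(1+q_a)(1+q_b)}.$$
Every term in the last sum is nonnegative. Adding a constant to all $w_a$ leaves $\Lambda$ unchanged, so take $\max_aw_a=0$. Keeping only the pairs that contain a fixed maximizer gives
$$\Lambda(w)\ge\frac{m(w)}{4K^3},\qquad m(w)=\sum_a|w_a|e^{w_a}(1-e^{w_a}).\tag{A.14}$$
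In particular, (A.13) holds.

The vectors $\mathbf p(c^1),\dots,\mathbf p(c^K)$ are linearly independent, as their blocks for $A=\{1,\dots,K\}$ show. Complete them to a basis with $c^{K+1},\dots,c^N$, and give the added points weight zero. Every nearby design $\tilde c$ has unique weights $\tilde\lambda$ that satisfy (A.13) with $\tilde\lambda_0=K$. These weights tend to $\lambda$ as $\tilde c\to c$. They sum to zero, because $p_a^{\{a\}}=1$.

We show that the lower bound survives this perturbation. Given $w$, let $A=\{a:w_a\ge-1\}$ and
$$R(w,c)=w'p(w+c)-\sum_{a\in A}w_ap_a^A(c).$$
By (A.13), $\Lambda(w)=\sum_j\lambda_jR(w,c^j)$ and $\tilde\Lambda(w)=\sum_j\tilde\lambda_jR(w,\tilde c^j)$.

Both $p(w+c)$ and $p^A(c)$ are values of the map $(x,c)\mapsto(x_ae^{c_a}/\sum_bx_be^{c_b})_a$, which is smooth on $\{x\in[0,1]^K:\sum_ax_a\ge1\}$. The two arguments are $(e^{w_a})_a$ and the indicator of $A$. Their distance is at most $\sum_{a\in A}|w_a|+\sum_{a\notin A}e^{w_a}$. For $a\notin A$, both $p_a(w+c)$ and its gradient in $c$ are $O(e^{w_a})$. Uniformly for $c$ in a compact set, it follows that
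$$|R|+\|\nabla_cR\|\le C\Big(\sum_{a\in A}w_a^2+\sum_{a\notin A}|w_a|e^{w_a}\Big)\le Cm(w).$$
With (A.14), this gives $\tilde\Lambda(w)\ge m(w)/(8K^3)$ for all $w$ and all $\tilde c$ in a neighborhood of $c$.

For such a design, $Y\perp\!\!\!\perp Z\mid D$ and the normalization of $u$ give $E[w_ap_a(w+\tilde c^j)]=0$ for all $a,j$. Hence $E\tilde\Lambda(w)=0$, so the coordinates of $w$ are almost surely equal to one another. The choice probabilities then depend on $Z$ alone, and $U\perp\!\!\!\perp(Z,D)$. ∎
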